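# Global Asymptotic Equivalence of Experiments Under Covariate Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rafi (2023) showed that the efficiency bound for the average treatment effect under covariate adaptive randomization depends on the assignment mechanism only through its target proportions. We ask when the mechanism is irrelevant for *every* decision problem with bounded loss, in the sense of Le Cam. Units are i.i.d., and covariates have an unknown density on $[0,1]^d$ that is bounded above and below. Outcomes follow a regular parametric family whose parameter is an unknown $\beta$-Hölder function of the covariates.

If $\beta>d/2$, any two covariate adaptive mechanisms with the same target propensity, bounded away from 0 and 1, are asymptotically equivalent, provided that the second moment matrices of their assignment errors have bounded norm. This covers stratified blocks, matched pairs and rerandomization with fixed acceptance probability. The threshold is sharp. Under equal allocation, pairing nearby units is equivalent to independent assignment if and only if $\beta>d/2$. Block randomization within $\mathcal S_n=o(n)$ congruent cubes is equivalent to independent assignment if and only if $\beta>d/2$ or $\mathcal S_n=o(n^{2\beta/(2\beta+d)})$.

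## 1 Introduction

Experimenters often stratify, match or rerandomize on baseline covariates. Such covariate adaptive randomization (CAR) makes the observations dependent, and it changes the limit laws of familiar estimators (Bugni, Canay and Shaikh 2018). Rafi (2023) proved that, with finitely many strata, it leaves the efficiency bound for the average treatment effect (ATE) unchanged. The bound is that of Hahn (1998), and it can be attained without smoothness conditions. Armstrong (2022), Bai et al. (2023) and Li and Simchi-Levi (2026) give related bounds for other classes of designs.

These bounds concern regular finite-dimensional parameters and shrinking neighborhoods of one population. Experimental data are also used to estimate conditional effects, form confidence bands, search for subgroups and choose policies. Two questions follow. Is the mechanism irrelevant for all such purposes at once? If not always, where does it begin to matter?

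We answer both using asymptotic equivalence (Le Cam 1986). Two experiments are equivalent if data from either can be converted, without knowing the population, into data that are asymptotically indistinguishable in total variation from those of the other. Every procedure for one then has a counterpart for the other with the same limiting risk under bounded losses.

Theorem 3.1 answers the first question under Assumptions 2.1–2.3. If the outcome model has smoothness $\beta>d/2$, all mechanisms with the same target propensity and a bounded second moment matrix are equivalent. A mechanism may use all covariates of all units. Neither the covariate density nor the propensity needs to be smooth, and outcomes may be discrete. The result extends to nonparametric conditional densities that are bounded below and infinitely differentiable in the outcome.

Theorem 4.1 answers the second question, under equal allocation, for matched pairs and for blocks formed on a grid. The boundary is exact, with no logarithmic gap. The condition $\beta>d/2$ says that regressions can be learned faster than $n^{-1/4}$. Thus the rate condition that Rafi showed to be unnecessary for the ATE is, on the Hölder scale, necessary and sufficient for all these mechanisms to be interchangeable.

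Our work builds on the equivalence theory for regression:

- Brown and Low (1996) and Brown et al. (2002) treat Gaussian errors and one covariate.
- Reiß (2008) treats Gaussian errors in dimension $d$ when $\beta>d/2$.
- Grama and Nussbaum (1998, 2002) treat non-Gaussian outcomes with one covariate.
- Brown and Zhang (1998) show that equivalence with white noise fails at $\beta=1/2$, $d=1$.

Those papers do not compare assignment mechanisms. We have to handle dependent assignments, non-Gaussian outcomes and arbitrary $d$ together.

The main tool is a coupling, Lemma 3.1. Its starting point is the martingale embedding method of Eldan, Mikulincer and Zhai (2020), which we adapt to dependent assignments and to a whole Hölder ball. The passage from a coupling of local likelihoods to global equivalence follows Nussbaum (1996). For coarse strata we hide imputed observations among real ones, an idea from Low and Zhou (2007) and Axelrod et al. (2024).

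Section 2 gives the framework. Section 3 presents the equivalence theorem, Section 4 locates its boundary, and Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries

For $\beta>0$, $\|g\|_\beta$ is the Hölder norm on $[0,1]^d$, based on derivatives of order less than $\beta$. For vector-valued $g$ it is the maximum over coordinates. We write $r_n=n^{-\beta/(2\beta+d)}$. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$. The constants $d$, $\beta$, $R>0$ and $c_0\in(0,1/2]$ are fixed.

### 2.1 A population framework

A unit has potential outcomes $Y(0),Y(1)$ and covariates $Z\in[0,1]^d$.

**Assumption 2.1.** $\{f(\cdot;\theta):\theta\in\Theta\}$ is a known family of positive densities, where $\Theta\subset\mathbb R^q$ is open and convex. The set $\Theta_0\subset\Theta$ is compact and convex, with an interior point $\theta_0$. For some $\kappa\ge\max(q,2)$ and some function $H$:

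(a) $\Theta$ contains all points within $1/\kappa$ of $\Theta_0$.

(b) The derivatives of $\theta\mapsto\log f(y;\theta)$ of orders one to four are continuous and bounded in norm by $H(y)$.

(c) There is a statistic $T$ with $|T|\le H$ such that $\mathbb E_\theta T=\theta$ and $\mathbb E_\theta e^{H/\kappa}\le2$ for all $\theta\in\Theta$.

Regular exponential families in the mean parametrization qualify on compact parameter sets. Examples are normal outcomes with unknown mean and variance, counts, and arbitrary laws on a finite set with probabilities bounded below. By (b), (c) and the Cramér–Rao inequality, the Fisher information $\mathcal I(\theta)$ has eigenvalues between constant multiples of $\kappa^{-2}$ and $\kappa^2$. The family is fixed unless we say otherwise.

**Assumption 2.2.** Units are i.i.d. from a law $Q\in\mathbf Q_\beta$. This class consists of all laws under which

- $Z$ has a density with values in $[c_0,1/c_0]$, and
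- $Y(a)$ given $Z=z$ has density $f(\cdot;m_a(z))$, where $m_a$ takes values in $\Theta_0$ and $\|m_a-\theta_0\|_\beta\le R$.

### 2.2 Assignment mechanisms

Let $\pi:[0,1]^d\to[c_0,1-c_0]$ be a known measurable target propensity. Put $\pi_1=\pi$, $\pi_0=1-\pi$, $\mathbf Z=(Z_i)_{i\le n}$ and $\boldsymbol\pi=(\pi(Z_i))_{i\le n}$.

**Assumption 2.3.** Given $\mathbf Z$, the assignment vector $\mathbf A\in\{0,1\}^n$ is independent of the potential outcomes and has a known law $\alpha_n(\cdot\mid\mathbf Z)$. For a number $\Lambda_n\ge1$,
$$\mathbb E[(\mathbf A-\boldsymbol\pi)(\mathbf A-\boldsymbol\pi)^\top\mid\mathbf Z]\preceq\Lambda_n\,\mathrm{Id}.$$

Up to scale, the top eigenvalue of this matrix is Efron's (1971) measure of accidental bias.

**Example 2.1 (Independent assignment).** The $A_i$ are conditionally independent Bernoulli$(\pi(Z_i))$ variables. Here $\Lambda_n=1$.

**Example 2.2 (Stratified blocks).** Let $\pi=1/2$, and divide $[0,1]^d$ into $\mathcal S_n$ congruent cubes. In each, treat a uniformly chosen half of the units, rounding by a fair coin when their number is odd. Again $\Lambda_n=1$ works.

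**Example 2.3 (Matched pairs).** Let $\pi=1/2$ and let $n$ be even. Pair the units by any covariate-based rule whose total within-pair distance is at most $Cn^{1-1/d}$. Minimum distance matching has this property (Few 1955). Treat one unit in each pair by an independent fair coin. Again $\Lambda_n=1$ works.

The constant $\Lambda_n$ is also bounded for permuted blocks within arbitrary strata, and for the Gram–Schmidt walk design with fixed robustness parameter (Harshaw et al. 2024). Rerandomizing any such design, with acceptance probability at least $p$, multiplies $\Lambda_n$ by at most $1/p$.

Let $P_Q^{\alpha}$ be the law of $(Y_i(A_i),A_i,Z_i)_{i\le n}$. The deficiency and the Le Cam distance are
$$\delta_n(\alpha,\alpha')=\inf_{\mathsf K}\sup_{Q\in\mathbf Q_\beta}\mathrm{TV}(\mathsf KP_Q^\alpha,P_Q^{\alpha'}),\qquad \Delta_n(\alpha,\alpha')=\max\{\delta_n(\alpha,\alpha'),\delta_n(\alpha',\alpha)\}.$$
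The infimum is over Markov kernels, which cannot depend on $Q$. The mechanisms are *asymptotically equivalent* if $\Delta_n\to0$.

## 3 Equivalence of assignment mechanisms

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold with $\beta>d/2$. Let $\alpha$ and $\alpha'$ satisfy Assumption 2.3 with the same $\pi$ and $\Lambda_n$. Then
$$\Delta_n(\alpha,\alpha')^2\le\Lambda_n\,n^{-\frac{2\beta-d}{2\beta+d}+o(1)}.\tag{3.1}$$
The kernels can be chosen to leave the covariates unchanged. The outcome family may depend on $n$, provided that $\kappa=n^{o(1)}$.

Take any test, confidence band or policy rule designed for independent assignment, and apply it to converted data from a matched or rerandomized experiment. Its size, power, coverage and risk under any loss in $[0,1]$ are preserved up to $o(1)$, uniformly over $\mathbf Q_\beta$. The loss may depend on $n$ and $Q$ in any way. The reverse conversion shows that these mechanisms also cannot improve on independent assignment in the limit.

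In the scalar case the common limit has a simple description. It is as if each unit had been divided between the two arms.

**Corollary 3.2.** In Theorem 3.1, let $f$ be a fixed one-parameter exponential family in the mean parametrization, and let $\Gamma'=\mathcal I^{1/2}$. Then (3.1) also holds when $\alpha'$ is replaced by the experiment that observes $\mathbf Z$ and
$$\sqrt{\pi_a(Z_i)}\,\Gamma(m_a(Z_i))+\epsilon_{ia},\qquad i\le n,\quad a=0,1,$$
with independent standard normal errors $\epsilon_{ia}$.

The parametric form of the outcome law can be replaced by smoothness.

**Corollary 3.3.** Fix numbers $R_j\ge2$, $j\ge0$. In Assumption 2.2, let $Y(a)\in[0,1]$ instead have any conditional density $p_a(y\mid z)\ge1/2$ with $\|\partial_y^jp_a(y\mid\cdot)\|_\beta\le R_j$ for all $j$ and $y$. If $\beta>d/2$, then (3.1) holds for this class.

### 3.1 A coupling of assigned scores

Here and in the proofs for Section 3, $x\lesssim y$ means $x\le C(\kappa\log n)^Cy$, with $C$ depending only on the fixed constants.

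**Lemma 3.1.** Let $\beta>d/2$ and $N\le n$. Let $z_1,\dots,z_N\in[0,1]^d$ satisfy
$$\max_i|g(z_i)|^2\lesssim\frac1{N\eta^d}\sum_j|g(z_j)|^2+\eta^{2\beta}\tag{3.2}$$
for all $\eta\in(0,1]$ and all $g:[0,1]^d\to\mathbb R^q$ with $\|g\|_\beta\le1$. Let $\mathbf a\in\{0,1\}^N$ be random, with $\mathbb E(\mathbf a-\mathbf p)(\mathbf a-\mathbf p)^\top\preceq\Lambda\,\mathrm{Id}$ for some $\mathbf p\in[c_0,1]^N$ and $\Lambda\ge1$. Let $Y_i\sim f(\cdot;\theta_i)$, $\theta_i\in\Theta$, be independent of each other and of $\mathbf a$, with scores $\xi_i=\nabla\log f(Y_i;\theta_i)$.

Then $(\mathbf a,\mathbf Y)$ can be coupled with vectors $\gamma_i\sim\mathcal N(0,p_i\mathcal I(\theta_i))$, independent of each other and of $\mathbf a$, so that
$$\sup_{\|g\|_\beta\le1}\mathbb E\Big(\sum_{i=1}^Ng(z_i)^\top(a_i\xi_i-\gamma_i)\Big)^2\lesssim\Lambda .$$

Each of the two sums typically has variance of order $N$. For bounded $\Lambda$ and $\kappa$, their difference has only polylogarithmic variance. The law of the Gaussian vectors depends on the mechanism only through $\mathbf p$.

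### 3.2 Deriving the equivalence

Half of the sample locates $m_a$ to within about $r_n$. We divide the other half into about $nr_n^2$ spatial blocks. In each block, Lemma 3.1 couples the log likelihood ratios under the two mechanisms with mean squared error about $\Lambda_nr_n^2$. The errors add up to about $\Lambda_nnr_n^4$, which is the right side of (3.1). We then exchange the two halves.

The pilot estimate is not independent of the assignments in the other half. We control this dependence by adding noise to the pilot, using the exponential mechanism of McSherry and Talwar (2007).

## 4 The boundary of equivalence under CAR

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold with $\beta>0$. Let $\alpha^0$ be independent assignment with $\pi=1/2$.

(a) Let $\alpha$ be the design of Example 2.2, with $\mathcal S_n=o(n)$. Then $\Delta_n(\alpha,\alpha^0)\to0$ if and only if
$$\beta>d/2\qquad\text{or}\qquad\mathcal S_n\,n^{-2\beta/(2\beta+d)}\to0 .$$

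(b) Let $\alpha$ be the design of Example 2.3. Then $\Delta_n(\alpha,\alpha^0)\to0$ if and only if $\beta>d/2$. The same is true for the class in Corollary 3.3.

(c) If $\beta<d/2$, then $\delta_n(\alpha,\alpha^0)\to1$ for the design in (b), and also for the design in (a) when $\mathcal S_nr_n^2\to\infty$.

For $\beta\le d/2$, the quantity that matters is the number of strata times the squared rate of estimation. The boundary jumps at $\beta=d/2$. With two covariates and Lipschitz regressions, equivalence holds exactly for $o(\sqrt n)$ strata. With any higher Hölder exponent, it holds for any number of strata.

The negative statements come from a problem in which the analyst may choose the regions on which to report. Independent assignment makes the information in a region more variable, and selection rewards this variability. The loss is tuned to detect a small difference in total payoff, so the result should not be read as practical advice against blocking.

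For finitely many strata, as in Rafi (2023), the sufficiency argument gives a pointwise statement without smoothness.

**Proposition 4.2.** Let Assumption 2.1 hold, with $\chi^2(f_{\theta'}\|f_\theta)\le C|\theta'-\theta|^2$ on $\Theta_0$. Fix finitely many strata on which $\pi$ is constant. Let $\alpha$ and $\alpha'$ use only the stratum labels, and let their treated counts in each stratum be within $O_p(\sqrt n)$ of target. Then one sequence of kernels satisfies $\mathrm{TV}(\mathsf K_nP_Q^\alpha,P_Q^{\alpha'})\to0$ for every covariate law and all measurable $m_a$ with values in $\Theta_0$.

## 5 Conclusion

In the models studied here, when $\beta>d/2$ and $\Lambda_n$ is bounded, the target propensity asymptotically determines the whole statistical experiment. When $\beta\le d/2$, matching or sufficiently fine stratification changes the experiment, although it leaves the efficiency bound for the ATE unchanged.

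Three limitations remain. The kernels in Theorem 3.1 come from a minimax argument, and we give no efficient algorithm for them. Where equivalence fails, we bound only one of the two deficiencies. We have not verified Assumption 2.3 for Pocock–Simon minimization.

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Axelrod, B., S. Garg, Y. Han, V. Sharan and G. Valiant (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52.

Bai, Y., J. Liu, A. M. Shaikh and M. Tabord-Meehan (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Bass, R. F. (1983). Skorokhod imbedding via stochastic integrals. *Séminaire de Probabilités* XVII.

Brown, L. D., T. T. Cai, M. G. Low and C.-H. Zhang (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* 30.

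Brown, L. D. and M. G. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

Brown, L. D. and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.

Bugni, F. A., I. A. Canay and A. M. Shaikh (2018). Inference under covariate-adaptive randomization. *JASA* 113.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Eldan, R., D. Mikulincer and A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Few, L. (1955). The shortest path and the shortest road through n points. *Mathematika* 2.

Grama, I. and M. Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Grama, I. and M. Nussbaum (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* 11.

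Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Harshaw, C., F. Sävje, D. A. Spielman and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA* 119.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Low, M. G. and H. H. Zhou (2007). A complement to Le Cam's theorem. *Ann. Statist.* 35.

McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.

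Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

# Appendix

## A Proofs of the theorems

### A.1 Proof of Theorem 3.1

Write $r=r_n$ and $\Lambda=\Lambda_n$, and fix $\varepsilon\in(0,1/4)$. Let $\mathbf A\sim\alpha$ and $\mathbf A'\sim\alpha'$ be independent given $\mathbf Z$. Either can be generated from $\mathbf Z$, so we may include both in the data. Consider three laws:

- under $P^0$, all outcomes respond to $\mathbf A$;
- under $P^1$, odd-numbered units respond to $\mathbf A$ and even-numbered units to $\mathbf A'$;
- under $P^2$, all outcomes respond to $\mathbf A'$.

We build a kernel from $P^0$ to $P^1$ with squared error $\lesssim\Lambda n^{1+\varepsilon}r^4$. The same construction, with the even units as pilot, takes $P^1$ to $P^2$. Since $\alpha$ and $\alpha'$ play symmetric roles and $\varepsilon$ is arbitrary, (3.1) follows. Polynomials below have degree less than $\beta$.

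*Step 1: covariates.* Apply Bernstein's inequality to the entries of polynomial Gram matrices. With probability at least $1-n^{-2}$, the following holds for each half of the sample and each dyadic cube $E$ of volume $|E|\ge(\log n)^2/n$. The cube contains at most $Cn|E|$ units, and every polynomial $v$ satisfies
$$\sum_{Z_i\in E}v(Z_i)^2\ge cn|E|\sup_Ev^2.\tag{A.1}$$
Condition on such a $\mathbf Z$.

Divide $[0,1]^d$ into $k_0\asymp nr^2$ equal dyadic *pilot cubes*. Refine these into $k_1\asymp n^{1+\varepsilon}r^2$ equal dyadic *blocks*. Each block has $N\asymp n^{-\varepsilon}r^{-2}$ even units.

After the block is rescaled to the unit cube, their covariates satisfy (3.2). Indeed, on a subcube of side about $\eta$, $g$ is within $C\eta^\beta$ of a polynomial in each coordinate, and (A.1) applies. If the subcube is too small for (A.1), then $N\eta^d\lesssim1$ and (3.2) is trivial.

*Step 2: the pilot.* In each pilot cube and arm $a$, regress $T(Y_i)$ on polynomials in rescaled coordinates, using the odd units. Let $\hat c$ be the fitted coefficients and $c^*$ the Taylor coefficients of $m_a$.

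By Assumption 2.3, Chebyshev's inequality and (A.1), all the Gram matrices are at least $c(n/k_0)\mathrm{Id}$, except with probability $C\Lambda k_0^2/n\asymp\Lambda nr^4$. On this event each coefficient has bias $O(r)$. Bernstein's inequality then gives a known $\bar r\lesssim r$ such that $|\hat c-c^*|_1\le\bar r$ in every cube and arm, except with further probability $n^{-2}$.

Draw $\tilde c$ from the lattice of mesh $\bar r$, with probabilities proportional to $\exp(-|\tilde c-\hat c|_1/\bar r)$. Let $\omega$ be the same distribution with $c^*$ in place of $\hat c$. It does not depend on the assignments. When $|\hat c-c^*|_1\le\bar r$,
$$\Pr(\tilde c=c\mid\text{data})\le e^2\omega(c)\quad\text{for every }c.\tag{A.2}$$

Call $c$ *accurate* if $|c-c^*|_\infty\le C\bar r\log n$. For large $C$, all draws are accurate except with further probability $n^{-2}$. Let $\tilde m$ be the polynomial with accurate coefficients $c$, and put $h=m_a-\tilde m$. By Taylor's theorem, $h$ has Hölder norm $\lesssim r$ on the rescaled pilot cube, and hence on each rescaled block. In particular, $\tilde m$ takes values in $\Theta$ for large $n$.

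*Step 3: one block.* Fix a block, an arm $a$ and a lattice polynomial $\tilde m$ with values in $\Theta$. (For other polynomials, define the kernel arbitrarily.) Apply Lemma 3.1 to the even units in the block, with $\theta_i=\tilde m(Z_i)$ and $p_i=\pi_a(Z_i)$. Do so once for $a_i=1\{A_i=a\}$ and once for $a_i'=1\{A_i'=a\}$.

Glue the two couplings as follows. Draw $\gamma$ independently of $(\mathbf A,\mathbf A')$. Then draw $\mathbf Y$ given $(\mathbf a,\gamma)$ and $\mathbf Y'$ given $(\mathbf a',\gamma)$. Let $\mathsf K$ be the conditional law of $(Y_i':a_i'=1)$ given $(Y_i:a_i=1)$ and the assignments. It does not depend on $Q$.

The couplings can be selected measurably in $\mathbf Z$, outside a Lebesgue null set, by the Jankov–von Neumann selection theorem.

Let $L=e^\ell$ and $L'=e^{\ell'}$ be the likelihood ratios of $m_a$ to $\tilde m$ for the two sets of observed outcomes. Given the assignments, reweight the coupling by $L$ or by $L'$. The observed part of $\mathbf Y'$ then has, respectively, the output law of $\mathsf K$ under $m_a$ or the desired law. By data processing, the squared Hellinger distance between these two laws is at most
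$$\mathsf e(\mathbf A,\mathbf A',c)=\mathbb E[(\sqrt L-\sqrt{L'})^2\mid\mathbf A,\mathbf A'].$$

Suppose that $c$ is accurate. By Taylor's theorem,
$$\ell=\sum_ia_ih(Z_i)^\top\xi_i+\sum_ia_i\varrho_i,\qquad|\varrho_i|\le|h(Z_i)|^2H(Y_i).$$
Lemma 3.1 applies to the first sum. For the second, Assumption 2.3 gives
$$\mathbb E\Big(\sum_ia_i\varrho_i-\sum_ip_i\mathbb E\varrho_i\Big)^2\le(1+\Lambda)\sum_i\mathbb E\varrho_i^2\lesssim\Lambda Nr^4 .$$
Hence both $\ell$ and $\ell'$ are within mean square $\lesssim\Lambda r^2$ of
$$\sum_ih(Z_i)^\top\gamma_i+\sum_ip_i\mathbb E\varrho_i.\tag{A.3}$$

We also have the elementary inequality
$$(\sqrt L-\sqrt{L'})^2\le(\ell-\ell')^2+L1\{\ell>1\}+L'1\{\ell'>1\}.$$
Under $m_a$ and given the assignments, $\ell$ is a sum of independent subexponential terms of scale $\lesssim r$. Its mean and variance are $\lesssim Nr^2\asymp n^{-\varepsilon}$. Bernstein's inequality therefore gives $\mathbb E[L1\{\ell>1\}]\le n^{-2}$ for large $n$, and likewise for $L'$. Thus
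$$\mathbb E\,\mathsf e(\mathbf A,\mathbf A',c)\lesssim\Lambda r^2\quad\text{for each fixed accurate }c.\tag{A.4}$$

*Step 4: assembly.* Apply these kernels independently across blocks and arms, using the drawn coefficients $\tilde c$. Given the assignments, the odd outcomes and $\tilde c$, both the output law and the target law are products. Their squared total variation distance is therefore at most the sum of the terms $\mathsf e$.

By (A.2) and (A.4), the expectation of this sum on the good events of Step 2 is $\lesssim k_1\Lambda r^2\asymp\Lambda n^{1+\varepsilon}r^4$. Adding the exceptional probabilities completes the proof. ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, repeat the proof with Gaussian observations in place of the outcomes under $\mathbf A'$. In Step 3, use $\gamma_i/\sqrt{p_i\mathcal I(\theta_i)}$ as the Gaussian errors. We have
$$\Gamma(m_a)-\Gamma(\tilde m)=\mathcal I(\tilde m)^{1/2}h+O(h^2),\qquad\mathbb E\varrho_i=-\tfrac12\mathcal I(\theta_i)h(Z_i)^2+O(|h(Z_i)|^3).$$
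So the Gaussian log likelihood ratio is within mean square $\lesssim Nr^4+N^2r^6\lesssim r^2$ of (A.3). The coupling gives kernels in both directions.

When the pilot half is Gaussian, estimate the Hölder function $\Gamma\circ m_a$ by piecewise polynomial least squares. Apply $\Gamma^{-1}$, and project onto polynomials in each cube. The resulting coefficients have error $\lesssim r$, as Step 2 requires.

For Corollary 3.3, let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. Truncating the expansion of $p_a(\cdot\mid z)$ at degree $q$ gives a uniform error that decays faster than every power of $q$. Hence some $q=n^{o(1)}$ makes this error at most $n^{-2}$. Under either mechanism, the truncation moves the law of the sample by at most $1/n$.

The truncated densities belong to the family $f(y;\theta)=1+\sum_{j=1}^q\theta_j\phi_j(y)$. Take $\theta_0=0$, $\Theta_0=\{\min_yf\ge1/3\}$, $\Theta=\{\min_yf>1/4\}$ and $T=(\phi_j)_{j\le q}$. Assumption 2.1 holds with $\kappa$ polynomial in $q$, and Assumption 2.2 holds with $R=R_0$. Theorem 3.1 applies. ∎

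### A.3 Sufficiency in Theorem 4.1, and Proposition 4.2

Section 3 covers $\beta>d/2$. Let $\beta\le d/2$ and $\mathcal S_nr_n^2\to0$, so that $\mathcal S_n=o(\sqrt n)$. The following kernel works in either direction.

Given the labels and assignments, the data are independent i.i.d. lists of pairs $(Z,Y)$, one for each stratum and arm. Let $N_s$ be the size of stratum $s$, and draw new assignments from the target mechanism. With probability tending to one, all $N_s\asymp n/\mathcal S_n$ and all old and new arm counts exceed $N_s/4$.

Reserve the first $\lfloor N_s/8\rfloor$ entries of each list. Fit $\hat m_a$ to them by polynomial least squares on about $nr_n^2$ cubes. The reserved covariates are independent, with total intensity of order $n$ everywhere, so the Gram matrices are well conditioned with probability tending to one. Each coefficient then has bias $O(r_n)$ and variance $O(r_n^2)$. Together with Bernstein's inequality, this gives, uniformly in $Q$,
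$$\int|\hat m_a-m_a|^2dz=O_p(r_n^2),\qquad\sup|\hat m_a-m_a|=o_p(1).$$

Suppose that arm $a$ of stratum $s$ needs $t_s$ more entries. Remove the last $t_s$ entries of the other arm, keep their covariates, and draw new outcomes from $f(\cdot;\hat m_a(Z))$. Shuffle these among the unreserved entries of arm $a$. Place the resulting lists in the positions given by the new assignments.

Let $\chi_s^2$ be the chi-squared divergence of an imputed entry from a real one. Assumption 2.1 gives $\chi^2(f_{\theta'}\|f_\theta)\le C|\theta'-\theta|^2$ for nearby parameters. So, with probability tending to one,
$$\chi_s^2\le C\mathcal S_n\sum_a\int_{\text{stratum }s}|\hat m_a-m_a|^2dz\quad\text{for all }s.$$

Condition on the counts and the reserved entries. By Lemma C.2, the Kullback–Leibler divergence of the output from the target is at most $8\sum_s\chi_s^2t_s^2/N_s$. Given the labels, the counts are independent of the lists, and $\mathbb Et_s^2\le N_s$. The divergence is therefore $O_p(\mathcal S_nr_n^2)=o_p(1)$. Pinsker's inequality proves sufficiency.

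For Proposition 4.2, reserve $\lfloor c_0N_s/4\rfloor$ entries of each list. Estimate $m_a$ within each stratum by nearest neighbors, and project onto $\Theta_0$. This estimator is $L^2$ consistent under every law with finite second moments (Stone 1977). Hence $\chi_s^2=o_p(1)$, while $t_s^2/N_s=O_p(1)$ in each stratum of positive probability. The same argument applies. ∎

### A.4 Necessity in Theorem 4.1, and part (c)

Let $\beta\le d/2$. For blocks, restrict to a subsequence on which $\mathcal S_nr_n^2\ge c>0$. Passing to further subsequences, it suffices to treat two cases:

- *Fine designs:* matched pairs, or blocks with $\mathcal S_n/(nr_n^2)\to\infty$.
- *Coarse designs:* blocks with $\mathcal S_n=O(nr_n^2)$.

*Step 1: a prior.* Let $Z$ be uniform. Divide the cube into $k\asymp nr_n^2$ congruent *cells*, which refine the strata in the coarse case. Put $\nu=n/k\asymp r_n^{-2}$.

Fix a nonzero smooth function $0\le\psi\le1$ supported inside the unit cube, and let $\psi_j$ be its rescaled copy on cell $j$. For a unit vector $\mathbf e$, set
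$$m_0=\theta_0,\qquad m_1=\theta_0+h\,\mathbf e\sum_j\mu_j\psi_j,\qquad h=t\nu^{-1/2},$$
where the $\mu_j$ are independent and uniform on $\{-1,0,1\}$. For small fixed $t>0$, these populations lie in $\mathbf Q_\beta$.

Write $f_u=f(\cdot;\theta_0+u\mathbf e)$, and let $\iota>0$ be its Fisher information at $u=0$. For the class in Corollary 3.3, use $f_u(y)=1+u(2y-1)$.

Given the data, the $\mu_j$ are independent. Let $L_j^\pm$ be the likelihood ratios of $\mu_j=\pm1$ to $\mu_j=0$, and define
$$S_j=\tfrac12\log(L_j^+/L_j^-),\qquad D_j=\log(L_j^+L_j^-),\qquad D_0=-\tfrac12t^2\iota\int\psi^2 .$$

Both $S_j$ and $D_j$ are sums over the treated units in the cell. Consider such a unit, and put $u=h\psi_j(Z)$. Let $s_1,s_2$ be the first two derivatives of $\log f_u$ at zero. The unit's contributions are
$$\dot S=us_1(Y)+O(u^3H),\qquad\dot D=u^2s_2(Y)+O(u^4H).\tag{A.5}$$
Under $\mu_j=\mu$,
$$\mathbb Es_1=\mu u\iota+O(u^2),\qquad\mathbb Es_2=-\iota+\mu u\,\mathbb E_0[s_1s_2]+O(u^2).\tag{A.6}$$

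*Step 2: a decision problem.* In each cell the analyst chooses a unit vector $x\in\mathbb R^2$, with bounded payoff
$$U(\mu,x)=2e^{D_0/2}x_1x_21\{\mu=0\}-x_1^21\{\mu=1\}-x_2^21\{\mu=-1\}.$$
The best posterior expected payoff is the top eigenvalue of a $2\times2$ matrix. It equals $v_j=v(S_j,D_j)$, where
$$v(S,D)=\frac{e^{D/2}\cosh S}{1+2e^{D/2}\cosh S}\left(\sqrt{1+\frac{e^{D_0-D}-1}{\cosh^2S}}-1\right).$$

The function $v$ is bounded and Lipschitz, because $U$ is bounded and the posterior is Lipschitz in $(S,D)$. By the formula, its derivatives up to order three are at most $Ce^{C|D|}$. Also $v(S,D_0)=0$ for all $S$, and $w(S)=-\partial_Dv(S,D_0)$ is positive, bounded and Lipschitz. Consequently,
$$|v|\le C|D-D_0|,\qquad|\partial_Sv|+|\partial_S^2v|+|\partial_Dv+w|\le C|D-D_0|e^{C|D|}.\tag{A.7}$$

Arrange the cells in *groups*: single cells in the fine case, and strata in the coarse case. The analyst also selects a set of groups. The total payoff $\Pi$ is the sum of $U$ over the selected groups, less a constant fee $c_n$ for each. Its best posterior expectation is
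$$V=\sum_{\text{groups }g}\Big(\sum_{j\in g}v_j-c_n\Big)^+ .$$
Given the data and the decision, $\Pi$ has variance at most $Ck$.

*Step 3: a criterion.* Index independent assignment by $e=0$ and the other design by $e=1$. Suppose that under design $e$ we can write $V=b_e+V'+V''$, where $b_e$ is constant and
$$b_0-b_1\ge c\sqrt k,\qquad\mathbb EV'=0,\qquad\operatorname{Var}V'\le Ck,\qquad\mathbb E|V''|=o(b_0-b_1).\tag{A.8}$$

Put $\Pi^*=(\Pi-b_1)/(b_0-b_1)$. Under design 1, every rule has $\Pi^*\le X+o_{L^1}(1)$. Under design 0, the rule attaining $V$ has $\Pi^*=1+X+o_{L^1}(1)$. In each case $X$ is centered, with variance at most $Ck/(b_0-b_1)^2\le C$.

Take as reward $\Pi^*$ clipped to $[-B,B]$. Clipping changes the means of $X$ and $1+X$ by at most $C/B$. For large $B$ and $n$, the expected reward is thus at most $1/3$ for every rule under design 1, and at least $2/3$ for one rule under design 0. Hence $\delta_n(\alpha,\alpha^0)\ge1/(6B)$.

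If $(b_0-b_1)/\sqrt k\to\infty$, the reward $1\{\Pi^*>1/2\}$ gives $\delta_n(\alpha,\alpha^0)\to1$. It remains to verify (A.8).

*Step 4: fine designs.* Take $c_n=0$, and put
$$\zeta_j=\nu^{-1/2}\Big(\sum_iA_i\psi_j(Z_i)^2-\frac\nu2\int\psi^2\Big).$$
Assumption 2.3 shows that, under both designs and uniformly in $j$, $\zeta_j$ is bounded in $L^2$ and $\nu^{-1}\sum_iA_i\psi_j(Z_i)^p\to\frac12\int\psi^p$ in probability for $p=2,3,4$.

Apply (A.5), (A.6) and Lyapunov's theorem given $(\mathbf Z,\mathbf A,\mu_j)$, and then average over $\mu_j$. The conditional law of
$$\big(S_j,\ \sqrt\nu(D_j-D_0)+t^2\iota\zeta_j\big)$$
given $(\mathbf Z,\mathbf A)$ converges in probability to the law of a pair $(S^*,D^*)$. This limit is the same for both designs.

By (A.5)–(A.7), $\sqrt\nu\,v_j$ is bounded in $L^2$. Therefore, uniformly in $j$,
$$\mathbb E[\sqrt\nu\,v_j^+\mid\mathbf Z,\mathbf A]=\Phi(\zeta_j)+o_{L^1}(1),\qquad\Phi(x)=\mathbb E[w(S^*)(t^2\iota x-D^*)^+].$$
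The function $\Phi$ is convex, Lipschitz and not affine.

Under design 0, let $\zeta_j^\circ=\zeta_j$. Under design 1, obtain $\zeta_j^\circ$ from $\zeta_j$ by replacing each $A_i$ with $1/2$. Each $\psi_j^2$ has Lipschitz constant $Ck^{1/d}$, so under design 1
$$\nu\sum_j\mathbb E(\zeta_j-\zeta_j^\circ)^2\le\begin{cases}Ck^{1/d}n^{1-1/d}&\text{for pairs},\\ C\{n(k/\mathcal S_n)^{2/d}+\mathcal S_n\}&\text{for blocks}.\end{cases}$$
The term $\mathcal S_n$ comes from rounding. Both bounds are $o(n)$, and hence
$$\mathbb E[V\mid\mathbf Z,\mathbf A]=\nu^{-1/2}\sum_j\Phi(\zeta_j^\circ)+o_{L^1}(k\nu^{-1/2}).$$

The conditional variance of $V$ is at most $Ck$. The sum $\sum_j\Phi(\zeta_j^\circ)$ is a function of $n$ independent units, each with influence at most $C\nu^{-1/2}$. Its variance is at most $Ck$ by the Efron–Stein inequality.

Set $b_e=k\nu^{-1/2}\mathbb E\Phi(\zeta_1^\circ)$. The variable $\zeta_1^\circ$ tends to a centered normal law, with variance $\frac12\int\psi^4$ under design 0 and $\frac14\int\psi^4$ under design 1. Strict Jensen's inequality gives $b_0-b_1\ge ck\nu^{-1/2}$.

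Since $k/\nu\asymp n^{(d-2\beta)/(2\beta+d)}$, (A.8) holds. Moreover, $(b_0-b_1)/\sqrt k\to\infty$ when $\beta<d/2$.

*Step 5: coarse designs.* A stratum has $J=k/\mathcal S_n$ cells and expected size $N=J\nu$. Given $\mu$, its treated units are the first $M$ terms of an i.i.d. sequence. The count $M$ is independent of $\mu$ and of this sequence. Only its law differs between the designs.

Let $F(l)$ be the sum of the $v_j$ in the stratum, computed from the first $l$ terms. Put $l_0=\lfloor N/2\rfloor$ and $c_n=\mathbb EF(l_0)$.

For $l\le2N$, (A.5), (A.6) and Rosenthal's inequality give
$$\|D_j-D_0\|_{L^4}\le C\nu^{-1/2}(1+|l-l_0|/\sqrt N).$$
Each fixed exponential moment of $|D_j|$ is bounded, because $|\dot D|\le h^2H$. The next term of the sequence falls in a uniformly chosen cell, and changes $v$ there by
$$\partial_Sv\,\dot S+\partial_Dv\,\dot D+\tfrac12\partial_S^2v\,\dot S^2+O_{L^2}(h^3).$$
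By (A.7),
$$\|F(l+1)-F(l)\|_{L^2}\le C\nu^{-1}(1+|l-l_0|/\sqrt N).\tag{A.9}$$

For $|l-l_0|=O(\sqrt N)$, (A.6) and (A.7) show that the mean of this increment, given $\mu$ and the earlier terms, is
$$\frac{\lambda(l)}\nu+O_{L^1}(\nu^{-3/2}),\qquad\lambda(l)=t^2\iota\int\psi^2\cdot\frac1J\sum_jw(S_j).$$
Over this range each $S_j$ moves by $O(N^{-1/4})$ in $L^2$, and so does $\lambda(l)$. The martingale part of $F(l)-F(l_0)$ is $O_{L^2}(N^{1/4}/\nu)$.

The variable $\zeta=(M-l_0)/\sqrt N$ has bounded moments of all orders, so (A.9) controls large values of $|\zeta|$. The event $M>2N$ has exponentially small probability, and $|F|\le CJ$. We conclude that
$$\frac\nu{\sqrt N}\{F(M)-c_n\}=W+\lambda(l_0)\zeta+o_{L^1}(1),\qquad W=\frac\nu{\sqrt N}\{F(l_0)-c_n\}.$$

The centered variable $W$ has bounded variance. Indeed, Efron–Stein and (A.9) give $\mathbb E\operatorname{Var}(F(l_0)\mid\mu)\le CN/\nu^2$. Also, $\mathbb E[F(l_0)\mid\mu]$ is a sum of $J$ independent terms of size $O(\nu^{-1/2})$, and $J/\nu=N/\nu^2$.

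The variable $\lambda(l_0)$ is positive and bounded. Its mean is bounded away from zero, because the $S_j$ are tight. Along a subsequence, $(W,\lambda(l_0))$ therefore converges in law to some $(W^*,\lambda^*)$ with $\Pr(\lambda^*>0)>0$.

Since $\mathcal S_n\to\infty$, the independent variable $\zeta$ tends to $\mathcal N(0,1/2)$ under design 0 and to $\mathcal N(0,1/4)$ under design 1. The mean of $(W^*+\lambda^*\zeta)^+$ is strictly larger in the first case. With $b_e=\mathbb EV$, this gives
$$\frac{b_0-b_1}{\sqrt k}\ge\frac{c\,\mathcal S_n\sqrt N}{\nu\sqrt k}=c\sqrt{\mathcal S_n/\nu}\asymp\sqrt{\mathcal S_nr_n^2}.$$

Finally, $\operatorname{Var}V\le Ck$ under both designs. To see this, write $V$ as a function of the following independent inputs:

- the $\mu_j$;
- the rounding coins;
- for each unit, its covariate, a uniform variable, and one treated outcome for each value of $\mu$.

Under blocks, treat the units with the smallest uniform variables in each stratum. Under independent assignment, treat those with uniform variable below $1/2$.

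Replacing one unit or one coin affects the contributions of at most three units. As $v$ is Lipschitz, this changes $V$ by $O(h)$ in $L^2$. Replacing one $\mu_j$ changes $V$ by $O(1)$. Efron–Stein gives $\operatorname{Var}V\le C(nh^2+k)\le Ck$.

Thus (A.8) holds with $V''=0$, and $(b_0-b_1)/\sqrt k\to\infty$ when $\mathcal S_nr_n^2\to\infty$. This proves necessity and part (c). ∎

## B Proof of Lemma 3.1

*Step 1: reduction to one quadratic form.* Let $\mathcal H\subset\mathbb R^{Nq}$ be the set of vectors $(g(z_i))_i$ with $\|g\|_\beta\le1$. It is compact, convex and symmetric. Put $\mathbf d=(a_i\xi_i-\gamma_i)_i$.

A mixture of admissible couplings is admissible, so the attainable matrices $\mathbb E\mathbf d\mathbf d^\top$ form a bounded convex set. By the finite-dimensional minimax theorem, it suffices to fix $\Sigma$ in the convex hull of $\{gg^\top:g\in\mathcal H\}$ and find a coupling with $\mathbb E|\Sigma^{1/2}\mathbf d|^2\lesssim\Lambda$.

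Write $\Sigma=\sum_lw_lg_lg_l^\top$ with convex weights $w_l$. For $|y|=1$, we have $\Sigma^{1/2}y=\sum_lc_l\sqrt{w_l}\,g_l$ for some $|c|\le1$. By Cauchy–Schwarz, this vector lies in $\mathcal H$.

Let $E_i:\mathbb R^q\to\mathbb R^{Nq}$ be the embedding into the $i$th block, and let $x=\Sigma^{1/2}E_i\phi$ with $\phi\in\mathbb R^q$. For $v>0$, (3.2) gives
$$x^\top(\Sigma+v)^{-1}x=\sup_{|y|=1}\frac{(x^\top y)^2}{|\Sigma^{1/2}y|^2+v}\lesssim|\phi|^2\Big(\frac1{N\eta^d}+\frac{\eta^{2\beta}}v\Big).$$

For $v\le N$, take $\eta=(v/N)^{1/(2\beta+d)}$. The bound becomes $|\phi|^2N^{-1}(N/v)^{d/(2\beta+d)}$. For $v>N$, use instead the bound $\lesssim|\phi|^2/v$, which holds because elements of $\mathcal H$ have bounded coordinates. Since $2d/(2\beta+d)<1$,
$$\int_0^\infty\{x^\top(\Sigma+v)^{-1}x\}^2dv\lesssim|\phi|^4/N.\tag{B.1}$$

*Step 2: embedding the scores.* Truncate and round $\xi_i$ to obtain $\bar\xi_i$ with $|\bar\xi_i|\le b\lesssim1$ and $\mathbb E|\xi_i-\bar\xi_i|^2\le n^{-10}$. It takes at most $K$ values, where $\log K\lesssim1$.

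Following Bass (1983), realize $\bar\xi_i=G_i(B_i(1))$, with independent Brownian motions $B_i$ and step functions $G_i$ having at most $K$ steps. Draw $Y_i$ from its conditional law given $\bar\xi_i$, using fresh randomness.

By Itô's formula, the martingale $\mathbb E[\bar\xi_i\mid B_i(s)]$ has an integrand of norm at most $b/\sqrt{1-s}$. Stop it at $s=1-e^{-\tau}$. Its mean squared distance from $\bar\xi_i$ is then at most
$$4b^2\Pr\{G_i(B_i(1))\ne G_i(B_i(s))\}\le Cb^2Ke^{-\tau/2}.$$
This is at most $n^{-10}$ for some $\tau\lesssim1$.

Center the martingale and change time by $s=1-e^{-u}$. We obtain independent vectors
$$\hat\xi_i=\int_0^\tau\varphi_i(u)\,d\tilde B_i(u),\qquad|\varphi_i|\le b,\qquad\mathbb E|\xi_i-\hat\xi_i|^2\le Cn^{-10}.$$
Their covariances $\hat{\mathcal I}_i$ are within $\lesssim n^{-5}$ of $\mathcal I(\theta_i)$.

Now delay the start of integral $i$ by an independent time with density $\rho(t)=e^{-|t|/\tau}/(2\tau)$. Extend the Brownian motions to the whole line, and include $\mathbf a$ and the delays in the initial $\sigma$-field. Then $\hat\xi_i=\int_{\mathbb R}\phi_i(t)\,dW_i(t)$, where the processes $\phi_i$ are independent of each other and of $\mathbf a$, and $|\phi_i|\le b$.

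The density $\rho$ varies by at most a factor $e$ on intervals of length $\tau$. Therefore
$$e^{-1}\rho(t)\hat{\mathcal I}_i\preceq\mathbb E\phi_i(t)\phi_i(t)^\top\preceq e\rho(t)\hat{\mathcal I}_i.\tag{B.2}$$
This comparison, at every time and for every unit, is the purpose of the delays.

*Step 3: rotating the Brownian motion.* Add independent coordinates so that $W$ has dimension $Nq$. Let $C(t)$ be block diagonal, with blocks $p_i\mathbb E\phi_i(t)\phi_i(t)^\top$. For predictable orthogonal matrices $O(t)$, define
$$\hat\gamma=\int_{\mathbb R}C(t)^{1/2}O(t)\,dW(t).$$
By Lévy's characterization, the $\hat\gamma_i$ are independent $\mathcal N(0,p_i\hat{\mathcal I}_i)$ vectors, independent of $\mathbf a$.

Put
$$x_i=\Sigma^{1/2}E_i\phi_i(t),\qquad M_t=\sum_ia_ix_ix_i^\top,\qquad B_t=\Sigma^{1/2}C(t)\Sigma^{1/2}=\sum_ip_i\mathbb Ex_ix_i^\top.$$
These are the instantaneous covariances of $\Sigma^{1/2}(a_i\hat\xi_i)_i$ and $\Sigma^{1/2}\hat\gamma$. The range of $B_t$ is that of $\Sigma$, and it contains the range of $M_t$.

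For $|t|\le t_0=10\tau\log n$, choose $O(t)$ by Lemma C.1. Elsewhere take $O(t)=\mathrm{Id}$. By (B.2), the times $|t|>t_0$ contribute $\lesssim Nn^{-10}$ to the mean squared error. Itô's isometry gives
$$\mathbb E|\Sigma^{1/2}(a_i\hat\xi_i-\hat\gamma_i)_i|^2\lesssim1+\int_{-t_0}^{t_0}\mathbb E\|M_t-B_t\|_{B_t}^2\,dt.\tag{B.3}$$

Decompose
$$M_t-B_t=\sum_ia_i(x_ix_i^\top-\mathbb Ex_ix_i^\top)+\sum_i(a_i-p_i)\mathbb Ex_ix_i^\top.$$
Given $\mathbf a$, the terms of the first sum are independent and centered. Since $\|\cdot\|_{B_t}$ is a deterministic Hilbert norm,
$$\mathbb E\|M_t-B_t\|_{B_t}^2\le(1+\Lambda)\sum_i\mathbb E\|x_ix_i^\top\|_{B_t}^2 .$$

By (B.2), $B_t\succeq c\kappa^{-2}\rho(t)\Sigma$. Lemma C.1, a change of variable and (B.1) give
$$\|x_ix_i^\top\|_{B_t}^2\le\int_0^\infty\{x_i^\top(B_t+u)^{-1}x_i\}^2du\lesssim\frac{|\phi_i(t)|^4}{N\rho(t)} .$$
Moreover, $\mathbb E|\phi_i(t)|^4\le b^2\mathbb E|\phi_i(t)|^2\lesssim\rho(t)$. So the integrand in (B.3) is $\lesssim\Lambda$, while $t_0\lesssim1$.

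Finally, set $\gamma_i=\mathcal I(\theta_i)^{1/2}\hat{\mathcal I}_i^{-1/2}\hat\gamma_i$. Replacing $(\hat\xi,\hat\gamma)$ by $(\xi,\gamma)$ costs $\lesssim N^2n^{-10}$ in mean square. ∎

## C Auxiliary results

The first lemma is a known comparison between the Bures distance and its chi-squared form. We include the proof.

Let $B$ be positive semidefinite, with positive eigenvalues $\lambda_j$. For a symmetric matrix $D$ supported on the range of $B$, define, in an eigenbasis of $B$,
$$\|D\|_B^2=\sum_{j,l}\frac{2D_{jl}^2}{\lambda_j+\lambda_l}.$$

**Lemma C.1.** Let $X,Y$ be square matrices of the same size. Put $M=XX^\top$ and $B=YY^\top$, and suppose that $\operatorname{range}M\subset\operatorname{range}B$. There is an orthogonal $O$, measurable in $(X,Y)$, with
$$\|X-YO\|_F\le\|M-B\|_B .$$
For $x\in\operatorname{range}B$, we also have $\|xx^\top\|_B^2\le\int_0^\infty\{x^\top(B+u)^{-1}x\}^2du$.

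*Proof.* Work on the range of $B$, and put $U=B^{-1/2}(B^{1/2}MB^{1/2})^{1/2}B^{-1/2}\succeq0$. Then $UBU=M$, so polar decomposition gives $X=UYO$ for an orthogonal $O$, which can be chosen measurably. With $G=U-\mathrm{Id}$, we have $\|X-YO\|_F^2=\operatorname{tr}(BG^2)$.

Since $G\succeq-\mathrm{Id}$,
$$\operatorname{tr}\{G(M-B)\}=\operatorname{tr}\{B(2G^2+G^3)\}\ge\operatorname{tr}(BG^2).$$
By Cauchy–Schwarz, the left side is at most $\{\operatorname{tr}(BG^2)\}^{1/2}\|M-B\|_B$. This proves the first claim.

The second follows from $(\lambda+u)(\lambda'+u)\le\{(\lambda+\lambda')/2+u\}^2$, which gives
$$\int_0^\infty\frac{du}{(\lambda+u)(\lambda'+u)}\ge\frac2{\lambda+\lambda'}.\qquad∎$$

**Lemma C.2.** Shuffle $t$ independent draws from $\hat P$ uniformly among $L-t$ independent draws from $P$. The Kullback–Leibler divergence of the resulting law from $P^{\otimes L}$ is at most $\chi^2(\hat P\|P)\,t^2/L$.

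*Proof.* Write $\chi^2=\chi^2(\hat P\|P)$. The likelihood ratio has second moment $\mathbb E(1+\chi^2)^{|I\cap I'|}$, where $I,I'$ are independent uniform $t$-subsets of $\{1,\dots,L\}$.

A convex function of a hypergeometric count has mean at most that of the corresponding binomial count (Hoeffding 1963, Theorem 4). So the second moment is at most $(1+\chi^2t/L)^t$. By Jensen's inequality, the divergence is at most its logarithm. ∎
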